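# A moment barrier for functional mixture regression with sparsely observed predictors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Functional mixture regression (FMR) can be estimated consistently when the predictor has four moments and the number of measurements per curve diverges. We show that, for three or more groups, the second condition cannot be dropped while the first is kept. For every $K\ge2$, $p<2K-1$ and $N$, there are two $K$-group models that produce the same distribution of data under every design with at most $N$ measurements per curve. They share a predictor, depending on $N$, that has $p$ moments and is close to Gaussian in total variation. Their slopes differ by a fixed negative power of $N$. Hence, if the groups are not assumed separated, a uniform polynomial rate of estimation requires polynomially many measurements per curve. Conversely, under a random design with distinct slopes and a nondegenerate predictor, $2K$ moments identify normal-error FMR from a fixed number of measurements. In this setting, $2q$ moments support identification of exactly $q$ groups from sparse data.

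*Keywords:* Functional data; Identifiability; Minimax lower bound; Mixture regression; Moment condition; Sparse design.

## 1. INTRODUCTION

Regression on a random curve usually has to be carried out from finitely many noisy readings of that curve. In the functional linear model (FLM), this need not obstruct estimation, because the slope is determined by covariances that can be pooled over subjects (Yao *and others*, 2005). Yan and Yao (2026) obtained the minimax prediction rates under fourth moment conditions. These rates remain polynomial in the sample size when the number of readings per curve is bounded.

Yao *and others* (2011) introduced FMR, in which a subject belongs to one of $K$ latent groups and

$$E(Y\mid X,\ \text{group }k)=\int\beta_k(t)X(t)\,dt. \tag{1.1}$$

They fit a mixture regression to $M$ estimated functional principal component (FPC) scores, and they offer score estimates for both dense and sparse designs. Their consistency theorems impose moment conditions of order four and let the number of readings per curve diverge. Hoshikawa (2013) extended these theorems to group-dependent predictors under the same sampling assumptions. Ciarleglio and Ogden (2016) developed a wavelet version, and Wang *and others* (2023) derived minimax rates in the number of subjects in a reproducing kernel framework.

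The FLM suggests that dense sampling might be needed only because the scores are estimated one subject at a time. We show that no method can dispense with it once $K\ge3$. This holds even if the law of the predictor and the error variance are known and only two FPCs enter the regression. The obstruction lies in the moments of the predictor, and we locate it exactly among moments of even order.

The closest lower bounds known to us concern learning from a limited number of attributes per example. Bullins *and others* (2016) proved precision limits for a single linear predictor by matching low-dimensional marginals. Chen *and others* (2020) constructed mixtures of regressions that agree in their low-order moments. Here the two mixtures agree in the entire joint law of the response and any $N$ readings, and $N$ is arbitrarily large while $K$ and $M$ stay fixed.

Section 2 specifies the model and states the results. Section 3 applies them under fourth moment conditions, and Section 4 discusses their limits. Assumptions, lemmas and proofs are in the supplementary material that follows the references.

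## 2. FUNCTIONAL MIXTURE REGRESSION WITH SPARSE MEASUREMENTS

### 2.1 Model specification

Let $X$ be a process on $[0,1]$. Write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product and $\|X\|_{C^1}=\|X\|_\infty+\|X'\|_\infty$. With probability $\pi_k>0$,

$$Y=b_k+\langle\beta_k,X\rangle+\sigma_ke, \tag{2.1}$$

where $e$ is standard normal, and $X$, $e$ and the group label are independent. For each of $n$ independent subjects we observe $Y$ and at most $N$ pairs $(T_j,U_j)$, where

$$U_j=X(T_j)+\varepsilon_j. \tag{2.2}$$

The number of readings, their times and their errors are independent of the curves and responses. The lower bounds place no other restriction on them. In particular, the errors may be zero.

### 2.2 Theoretical results

Fix orthonormal functions $\phi_1,\phi_2$ that are real analytic on $[0,1]$, and numbers $\lambda_1>\lambda_2>\eta>0$. Write $\xi_m=\langle\phi_m,X\rangle$.

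**Theorem 1** Let $r\ge2$ be even and $r<p<r+1$. Let $\nu\ne\nu'$ be distributions on finite sets of integers whose moments agree up to order $r$. There are constants $C$ and $L$ such that, for every $N\ge2$ and $0<\delta\le N^{-C}$, some centered process $X$ with smooth paths has the following properties.

(a) Its leading eigenpairs are $(\lambda_1,\phi_1)$ and $(\lambda_2,\phi_2)$, and its other eigenvalues sum to at most $\eta$. The pair $(\xi_1,\xi_2)$ has a density, and the nondegeneracy condition (C3) of Section S1 holds.

(b) $E\|X\|_{C^1}^p\le L$, and the law of $X$ is within $\eta$ in total variation of the centered Gaussian law with the same covariance.

(c) Let

$$Y=\langle\phi_1+\delta A\phi_2,X\rangle+\sigma e, \tag{2.3}$$

with $A$, $X$ and $e$ independent. For all $\sigma>0$ and all $t_1,\dots,t_N$, the law of $(X(t_1),\dots,X(t_N),Y)$ is the same for $A\sim\nu$ as for $A\sim\nu'$.

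The constants do not depend on $N$, so the theorem gives a lower bound over a fixed class. Let $\mathcal M(K,p,L)$ consist of the $K$-group models (2.1) in which:

- the intercepts are zero and the groups share a given variance;
- $X$ is centered, satisfies (a), and has $E\|X\|_{C^1}^p\le L$;
- the slopes lie in the span of $\phi_1,\phi_2$ and have norm at most 2.

Let $\mathcal B=\{\beta_1,\dots,\beta_K\}$, and let $d_H$ be the Hausdorff distance in $L^2$.

**Corollary 1** Let $K\ge2$ and $2\le p<2K-1$. There are $C$ and $L$ such that, for all $n\ge1$, all $N\ge2$ and every design with at most $N$ readings per curve,

$$\inf_{\hat{\mathcal B}}\ \sup_{\mathcal M(K,p,L)}P\Big\{d_H(\hat{\mathcal B},\mathcal B)\ge\tfrac12N^{-C}\Big\}\ge\tfrac12. \tag{2.4}$$

The bound holds even for estimators that are given the law of $X$.

Thus accuracy of order $n^{-\kappa}$, uniformly over this class, requires $N$ of order at least $n^{\kappa/C}$. The next result shows that the obstruction disappears at $2K$ moments. We have not tried to minimize the number of readings in it.

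**Theorem 2** Let $K\ge2$, and let each curve be read $N\ge4K$ times. Consider two models (2.1)–(2.2), each with at most $K$ groups, that satisfy (C1)–(C3) of Section S1 and

$$\sup_tE|X(t)|^{2K}+E|\varepsilon_1|^{2K}<\infty. \tag{2.5}$$

The laws of $X$ and of $\varepsilon_1$ may differ between the models. If the observed data have the same law, then the models have the same parameters $(\pi_k,b_k,\beta_k,\sigma_k^2)$, up to relabeling.

**Corollary 2** Let $q\ge1$ and $K\ge2$ be integers. Assume (C1)–(C3), and assume (2.5) with exponent $2q$ in place of $2K$. Some fixed number of readings per curve identifies all such models with at most $K$ groups if and only if $K\le q$.

## 3. APPLICATIONS

### 3.1 Three groups under fourth moment conditions

Take $\phi_m(t)=\sqrt2\sin(m\pi t)$ and $(\lambda_1,\lambda_2)=(4,1)$, patterned on the simulations of Yao *and others* (2011). Let $\eta=0.01$, $r=4$ and $p=4.5$. The following distributions share their first four moments.

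| Model | Values of $A$ | Probabilities |
|---|---|---|
| I | $0,\ 2,\ 4$ | $1/16,\ 10/16,\ 5/16$ |
| II | $1,\ 3,\ 5$ | $5/16,\ 10/16,\ 1/16$ |

For the predictor of Theorem 1, two FPCs explain more than 99.8% of the variation. The 90% rule therefore selects $M=2$ at the population level, and the truncated regression is exactly correct. With normal measurement errors, the moment conditions (A3) of Yao *and others* (2011) hold.

Since $X$ does not depend on $\sigma$, we may take $\sigma$ much smaller than $\delta$. One fully observed subject then distinguishes the models with probability close to one, because $(Y-\xi_1)/(\delta\xi_2)$ reveals whether $A$ is even or odd. With $N$ readings per curve, no number of subjects does better than guessing. By contrast, Theorem 2 shows that four moments suffice to identify two groups.

### 3.2 Choice of the number of groups

Let $\nu$ put masses $(6,20,6)/32$ on $1,3,5$, and let $\nu'$ put masses $(1,15,15,1)/32$ on $0,2,4,6$. Theorem 1 again applies with $r=4$. It gives a three-group model and a four-group model with the same distribution of data. Hence, for any bounded design, no rule for selecting $K$ is consistent for all predictors with four moments. This includes the Bayesian information criterion.

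## 4. CONCLUDING REMARKS

Under fourth moment conditions, the dense sampling assumption for FMR cannot be removed when there are three or more groups. Closeness to a Gaussian law does not help, although our examples are not exactly Gaussian.

The lower bound is a worst-case statement. The predictor depends on $N$, and a small part of its law is obtained by a compactness argument. The slopes within each model are of order $\delta$ apart, so (2.4) does not cover classes with bounded slopes and a fixed separation between groups. The exponent $C$ is not optimized. Theorem 2 concerns identification and gives no rate. Finally, moments of order $p\in[2K-1,2K)$ fall between the two theorems, and we leave that range open.

---

# Supplementary material

## S1. TECHNICAL ASSUMPTIONS AND NOTATION

Theorem 2 uses the following conditions. Let $\mathcal H$ be the closed span of the eigenfunctions of $X$ with positive eigenvalues.

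(C1) The times are i.i.d. with a density bounded away from zero. The measurement errors are i.i.d., centered and independent of the times.

(C2) The slopes of different groups are distinct bounded functions in $\mathcal H$.

(C3) If $\gamma_1,\dots,\gamma_m\in\mathcal H$ are linearly independent, then no nonzero polynomial in $\langle\gamma_1,X\rangle,\dots,\langle\gamma_m,X\rangle$ vanishes almost surely.

For Theorem 1, fix $p'\in(p,r+1)$. Put $c_a=\nu\{a\}-\nu'\{a\}$ and $\mathcal A=\{a:c_a\ne0\}$. Then

$$\sum_ac_aa^i=0,\qquad 0\le i\le r, \tag{S.1}$$

and so $|\mathcal A|\ge r+2$. For $z\in\mathbb R^2$ and a function $G(z,y)$, define

$$y_a(z)=z_1+az_2,\qquad TG(z)=\sum_ac_aG(z,y_a(z)).$$

By (S.1), $T$ annihilates every function that is a polynomial of degree at most $r$ in $y$, whatever its dependence on $z$. The forward difference $\Delta_h$ always acts on $y$.

Put $s=2N$ and $d=16s^3$. A point $x\in(\mathbb R^2)^d$ has coordinates $x_j\in\mathbb R^2$, Euclidean norm $|x|$ and sum $Z(x)=\sum_jx_j$. Let $\mathcal F$ be the space of functions

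$$f(x,y)=\sum_{|S|\le s}f_S(x_S,y),$$

where $S\subset\{1,\dots,d\}$ and each $f_S$ is bounded and continuous. To $f\in\mathcal F$ we associate

$$F(x)=\sum_ac_af\big(x,y_a(Z(x))\big).$$

For a signed measure $\mu$, write $\|\mu\|_p=\int(1+|x|)^p\,d|\mu|$.

Constants $C$ may change from line to line. They depend only on the quantities fixed before $N$ in Theorem 1. **We write $A\lesssim B$ to mean $A\le N^CB$.**

The idea of the proof is as follows. The vector $x$ will hold the local coefficients of a curve, and $N$ readings will involve at most $s$ of them. Lemma 4 shows that a lower bound on $F$ controls $f$, up to polynomials in $y$. By duality, Lemma 5 then cancels the difference between the two models by adding a small nonnegative measure to a Gaussian law.

## S2. AUXILIARY LEMMAS

The first lemma is a weighted relative of the inequalities of Marchaud and Whitney (see DeVore and Lorentz, 1993).

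**Lemma 1** Let $m\ge1$ be an integer, let $\gamma>0$ be a noninteger, and let $\rho>0$. There is a linear map $Q_\rho$ from bounded measurable functions on $\mathbb R$ to polynomials of degree at most $\lfloor\gamma\rfloor$ with the following property. If $|\Delta_h^mg(y)|\le B(\rho+|y|+|h|)^\gamma$ for all $y,h$, then

$$|g(y)-Q_\rho g(y)|\le C_{m,\gamma}B(\rho+|y|)^\gamma.$$

The coefficients of $Q_\rho g$ are integrals of $g$ against smooth compactly supported functions.

*Proof.* By scaling, assume $\rho=B=1$. Take a smooth probability density $\omega$ supported in $[1,2]$, and put

$$A_tg(y)=\sum_{i=1}^m(-1)^{i+1}\binom mi\int g(y+ith)\,\omega(h)\,dh.$$

This is convolution with the dilation by $t$ of a smooth compactly supported kernel. For $t\ge1$, the hypothesis gives $|g-A_tg|\le C(t+|y|)^\gamma$.

For $j\ge0$, set $g_j=A_{2^j}^2g$ and $u_j=g_j-g_{j+1}$. Factoring the differences of squares, and letting derivatives fall on the kernels, gives

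$$|g(y)-g_j(y)|\le C(2^j+|y|)^\gamma,\qquad |u_j^{(i)}(y)|\le C_i2^{-ij}(2^j+|y|)^\gamma.$$

Let $\Pi$ take the Taylor polynomial at zero of degree $k=\lfloor\gamma\rfloor$, and define $Q_1g=\Pi g_0$. Since $g$ is bounded, $(1-\Pi)g_j\to0$ pointwise. Therefore, for every $J$,

$$g-Q_1g=(g-g_J)+\sum_{j\ge J}(1-\Pi)u_j-\sum_{j<J}\Pi u_j.$$

Given $y$, choose $J$ with $2^J\le1+|y|<2^{J+1}$. The three terms are bounded by constant multiples of

$$(1+|y|)^\gamma,\qquad \sum_{j\ge J}|y|^{k+1}2^{j(\gamma-k-1)},\qquad \sum_{j<J}\sum_{i\le k}|y|^i2^{j(\gamma-i)}.$$

Each is at most $C(1+|y|)^\gamma$, because $k<\gamma<k+1$. ∎

The next lemma treats test functions that are polynomial in the two scores. Its first step uses the differencing method familiar from characterizations of normality (Ghurye and Olkin, 1962). Its second step is where the exponent $r+1$ arises.

**Lemma 2** Let $G(z,y)$ be a polynomial of degree at most $r$ in $z$, whose coefficients are bounded, measurable, compactly supported functions of $y$. If $TG(z)\ge-(1+|z|)^{p'}$ for all $z$, then

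$$|\Delta_h^{r+1}G(z,y)|\le C(1+|z|+|y|+|h|)^{p'}.$$

*Proof.* Put $B=\sup_z|TG(z)|/(1+|z|)^{p'}$, which is finite. With $w=y-z_1$ and $l=z_2$, write

$$G=\sum_{i+j\le r}w^il^jg_{ij}(y),$$

where the $g_{ij}$ are bounded.

*Step 1: $B$ controls $G$ up to a polynomial.* Let $\tau_v$ denote translation of $z$ by $v$. The function $G_a(z)=G(z,y_a(z))$ is a polynomial of degree at most $r$ along $v_a=(-a,1)$.

Fix $a\in\mathcal A$ and $h$. For $a'\ne a$ and $t=h/(a'-a)$,

$$D:=\tau_{(h,0)}-1=\tau_{-tv_{a'}}(\tau_{tv_a}-1)+(\tau_{-tv_{a'}}-1).$$

The binomial theorem gives $D^{2r+1}=P_{a'}+P'_{a'}$, where $P_{a'}$ is divisible by $(\tau_{tv_a}-1)^{r+1}$ and $P'_{a'}$ is divisible by $(\tau_{-tv_{a'}}-1)^{r+1}$. Thus $P_{a'}G_a=0$ and $P'_{a'}G_{a'}=0$. All these operators commute, so

$$\Big(\prod_{a'\in\mathcal A\setminus\{a\}}P'_{a'}\Big)TG=c_aD^mG_a,\qquad m=(2r+1)(|\mathcal A|-1).$$

The product is a combination of translations of length at most $C|h|$, with bounded total coefficients. Hence

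$$\Big|\sum_{i+j\le r}(al)^il^j\Delta_h^mg_{ij}(y)\Big|\le CB(1+|l|+|y|+|h|)^{p'}. \tag{S.2}$$

A polynomial of degree at most $r$ in two variables that vanishes on $r+1$ distinct lines is zero. Its supremum over the segments $\{(at,t):|t|\le1\}$, $a\in\mathcal A$, is therefore a norm, and this norm bounds its coefficients. Taking $l=(1+|y|+|h|)t$ in (S.2) yields

$$|\Delta_h^mg_{ij}(y)|\le CB(1+|y|+|h|)^{p'-i-j}.$$

By Lemma 1, we can subtract from $g_{ij}$ a polynomial of degree at most $r-i-j$ so that

$$|g_{ij}(y)|\le CB(1+|y|)^{p'-i-j}. \tag{S.3}$$

This changes $G$ by a polynomial of degree at most $r$ in $y$. It changes neither $TG$ nor $\Delta_h^{r+1}G$. It remains to prove that $B\le C$.

*Step 2: the lower bound controls $B$.* Take a smooth $\omega\ge0$ supported in $[-1,1]$, with $\omega(0)=1$. For $0<\alpha\le1$, consider

$$I=\sum_{k\in\mathbb Z}\omega(\alpha k)\{TG(z_1+kl,l)+TG(z_1+kl,-l)\}.$$

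Since the $a$ are integers, we may shift the index of summation to obtain

$$I=\sum_{i+j\le r}l^{i+j}\sum_kg_{ij}(z_1+kl)\,\kappa_{ij}(k),$$

where

$$\kappa_{ij}(k)=\sum_ac_aa^i\{\omega(\alpha k-\alpha a)+(-1)^{i+j}\omega(\alpha k+\alpha a)\}.$$

Expand $\omega$ about $\alpha k$. The term of order $u$ contains the factor

$$\{(-1)^u+(-1)^{i+j}\}\sum_ac_aa^{i+u}.$$

This factor vanishes for $u+i+j\le r$ by (S.1). It also vanishes for $u+i+j=r+1$, since $r+1$ is odd. Thus $|\kappa_{ij}(k)|\le C\alpha^{r+2-i-j}$. Moreover, $\kappa_{ij}(k)=0$ for $|k|>C/\alpha$. With (S.3), this gives

$$|I|\le CB\alpha^{r+1-p'}(1+|z|)^{p'}.$$

One term of $I$ is $TG(z)$. By hypothesis, the others sum to at least $-C_\alpha(1+|z|)^{p'}$. Consequently

$$B\le1+C_\alpha+CB\alpha^{r+1-p'}.$$

Since $p'<r+1$, a small fixed $\alpha$ gives $B\le C$. ∎

Gaussian noise whose coordinates sum to zero does not smooth a general function in the direction of the sum. It does smooth a sum of functions of few coordinates. The proof projects a likelihood ratio onto such functions, as in the low coordinate degree method (Kunisky, 2024).

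**Lemma 3** Let $m\ge2s$. Let $f$ on $(\mathbb R^2)^m$ be a sum of bounded measurable functions of at most $s$ coordinates each. Let $g$ be standard normal in $(\mathbb R^2)^m$, and put $g_j^\circ=g_j-m^{-1}\sum_ig_i$. Then $H(x)=Ef(x+g^\circ)$ is smooth, and for unit vectors $v_1,\dots,v_k$,

$$|\partial_{v_1}\cdots\partial_{v_k}H(x)|\le C_km^{1+k/2}\{Ef(x+g)^2\}^{1/2}.$$

*Proof.* Take $x=0$ and write $\|f\|^2=Ef(g)^2$. The function

$$\Phi(\zeta)=E\{f(g)\exp(\zeta^Tg-\zeta^T\zeta/2)\}$$

is entire. Write the exponential as $\prod_j(1+\ell_j)$. The $\ell_j$ are independent and centered, with $E|\ell_j|^2=e^{|\zeta_j|^2}-1$. The products of the $\ell_j$ are mutually orthogonal, and those with more than $s$ factors are orthogonal to $f$. Hence

$$|\Phi(\zeta)|^2\le\|f\|^2\sum_{|S|\le s}\prod_{j\in S}(e^{|\zeta_j|^2}-1)\le\|f\|^2\min\Big\{e^{|\zeta|^2},\ 2^m\max_{|S|\le s}e^{|\zeta_S|^2}\Big\}. \tag{S.4}$$

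Let $u$ be standard normal in $\mathbb R^2$, and put $\tilde u=(u,\dots,u)/\sqrt m$. For real $w$,

$$H(w)=E\,\Phi(w+i\tilde u). \tag{S.5}$$

It suffices to check this for a function of $x_S$. If $\varphi$ is the standard normal density on $(\mathbb R^2)^S$, then

$$E\varphi(x_S-i\tilde u_S)=\frac{\varphi(x_S)}{1-|S|/m}\exp\Big\{-\frac{|\sum_{j\in S}x_j|^2}{2(m-|S|)}\Big\},$$

which is the density of $g_S^\circ$. Fubini's theorem applies because $|S|<m$.

Now let $w$ be complex with $|w|\le m^{-1/2}$, and put $\zeta=w+i\tilde u$. For $|u|\le4\sqrt m$, the first bound in (S.4) gives $|\Phi(\zeta)|\le C\|f\|e^{|u|^2/2}$. This region contributes at most $Cm\|f\|$ to (S.5).

For $|u|>4\sqrt m$, use $|\zeta_S|\le|u|/\sqrt2+1$ in the second bound to get $|\Phi(\zeta)|\le C\|f\|2^{m/2}e^{|u|^2/3}$. This region contributes at most $C\|f\|2^{m/2}e^{-8m/3}$.

Thus $H$ extends holomorphically to the ball $|w|<m^{-1/2}$, where it is bounded by $Cm\|f\|$. Cauchy's estimates complete the proof. ∎

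The following estimate is the main step. Its last part uses Markov's polynomial inequality in the manner of Nisan and Szegedy (1994).

**Lemma 4** If $f\in\mathcal F$ and $F(x)\ge-(1+|x|)^p$ for all $x$, then

$$|\Delta_h^{r+1}f(x,y)|\lesssim(1+|x|+|y|+|h|)^p.$$

*Proof.* Let $B$ be the least constant for which

$$|\Delta_h^{r+1}f(x,y)|\le B(1+|x|+|y|+|h|)^p \tag{S.6}$$

holds everywhere. It is finite because $f$ is bounded. For $R\ge r+2+\sqrt d$, we shall show that

$$|\Delta_h^{r+1}f(x_0,y_0)|\lesssim E_R:=R^p+BR^{p-p'}\quad\text{whenever }|x_0|,|y_0|,|h|\le1. \tag{S.7}$$

The argument uses only the hypothesis on $F$ and (S.6). Both persist, with the same $B$, when $f$ is replaced by $\rho^{-p}f(\rho x,\rho y)$ for $\rho\ge1$. So (S.7) implies $B\lesssim R^p+BR^{p-p'}$. Taking $R$ to be a large fixed power of $N$ then gives $B\lesssim1$.

*Step 1: removal of polynomials in $y$.* Apply Lemma 1 to $f(x,\cdot)$ with $(m,\gamma,\rho)=(r+1,p,R)$. The function $\tilde f=f-Q_Rf$ satisfies

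$$|\tilde f(x,y)|\le CB(1+|x|/R)^p(R+|y|)^p. \tag{S.8}$$

This step is valid for every $R\ge1$. By linearity of $Q_R$, each $\tilde f(\cdot,y)$ is still a sum of bounded functions of at most $s$ coordinates. Replacing $f$ by $\tilde f$ changes neither $F$ nor $\Delta_h^{r+1}f$.

*Step 2: a bound after smoothing.* Divide the $d$ coordinates into $8s^2$ blocks of size $2s$. For a set $J$ of blocks, let $u_J$ consist of independent copies of $g^\circ$ on the blocks in $J$, and zeros elsewhere. Then $Z(u_J)=0$.

Suppose that $J$ is nonempty. Let $\iota(z)$ place $z\in\mathbb R^2$ in one fixed coordinate of a block in $J$, and define

$$G(z,y)=E\tilde f\big(x_0+Ru_J+\iota(z-Z(x_0)),\,y\big).$$

The first argument of $\tilde f$ has sum $z$. So $TG(z)$ is an average of values of $F$, and

$$-TG(z)\lesssim R^p\qquad(|z|\le R).$$

Apply Lemma 3 to the chosen block, conditionally on the others. With (S.8), this gives

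$$|\partial_z^\alpha G(z,y)|\lesssim BR^{p-|\alpha|}\qquad(|z|,|y|\le R,\ |\alpha|\le r+1). \tag{S.9}$$

For $|y|\le R$, let $G_0(\cdot,y)$ be the Taylor polynomial of $G(\cdot,y)$ at zero of degree $r$. For $|y|>R$, put $G_0=0$. Let $a_*=1+\max_{a\in\mathcal A}|a|$.

If $|z|\le R/a_*$, then every $|y_a(z)|$ is at most $R$, and (S.9) gives

$$|T(G-G_0)(z)|\lesssim BR^p(|z|/R)^{r+1}\le BR^p(|z|/R)^{p'}.$$

If $|z|>R/a_*$, then (S.9) at $z=0$ gives

$$|TG_0(z)|\lesssim BR^p(1+|z|/R)^r\lesssim BR^p(|z|/R)^{p'}.$$

In both cases, $-TG_0(z)\lesssim E_R(1+|z|)^{p'}$.

Apply Lemma 2 to the corresponding multiple of $G_0$, at the point $z=Z(x_0)$, whose norm is at most $\sqrt d$. At this point $|G-G_0|\lesssim BR^{p-r-1}$ for $|y|\le r+2$. We obtain

$$|E\Delta_h^{r+1}f(x_0+Ru_J,y_0)|\lesssim E_R\qquad(J\ne\emptyset). \tag{S.10}$$

*Step 3: removal of the smoothing.* Include each block in $J$ independently with probability $t$. Let $\Psi(t)$ be the expectation in (S.10), averaged also over $J$. Each $f_S$ involves at most $s$ blocks, so $\Psi$ is a polynomial of degree at most $s$. Also $\Psi(0)=\Delta_h^{r+1}f(x_0,y_0)$.

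For $t\ge t_0=1/(4s^2)$, the set $J$ is empty with probability at most $e^{-2}$. Hence

$$|\Psi(t)|\le N^CE_R+e^{-2}|\Psi(0)|\qquad(t_0\le t\le1).$$

Markov's inequality states that $\max_{[0,1]}|\Psi'|\le2s^2\max_{[0,1]}|\Psi|$. It implies $\max_{[0,1]}|\Psi|\le2\max_{[t_0,1]}|\Psi|$. Since $2e^{-2}<1$, (S.7) follows. ∎

Given $0<\delta\le1$, call a finite measure $P$ on $(\mathbb R^2)^d$ *balanced* if

$$\sum_ac_a\int f\big(x,Z_1(x)+a\delta Z_2(x)\big)\,dP(x)=0\quad\text{for all }f\in\mathcal F.$$

Let $\mathcal N_\Sigma$ be the centered Gaussian law with covariance $\Sigma$. Let $v$ be the unit vector in the first entry of $x_1$, so that $Z(v)=(1,0)$. The separation argument in the next proof is the standard one for problems with prescribed marginals (Strassen, 1965).

**Lemma 5** If $\|\Sigma\|+\|\Sigma^{-1}\|\lesssim1$, there is a measure $\mu\ge0$ such that $\mathcal N_\Sigma+\mu$ is balanced and $\|\mu\|_p\lesssim\delta^{r+1-p}$.

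*Proof.* Let $D_\delta$ multiply the second entry of each $x_j$ by $\delta$. A measure is balanced exactly when its image under $D_\delta$ integrates every $F$ to zero. Let $P_0$ be the image of $\mathcal N_\Sigma$. We first show that, for some $\kappa\lesssim\delta^{r+1}$,

$$F\ge-(1+|x|)^p\quad\Longrightarrow\quad\int F\,dP_0\le\kappa. \tag{S.11}$$

Lemma 4 and (S.8) with $R=1$ give $|\tilde f(x,y)|\lesssim(1+|x|)^p(1+|y|)^p$. Put $\tau^2=\lambda_{\min}(\Sigma)/2$. The law $\mathcal N_\Sigma$ is the convolution of the law of $\tau g^\circ$, taken on all $d$ coordinates, with a Gaussian density $\psi$ whose covariance is at least $\tau^2I$. Set

$$W(x,y)=\psi(x)\,E\tilde f\big(D_\delta(x+\tau g^\circ),y\big).$$

By Lemma 3 and the product rule,

$$|\partial_v^{r+1}W(x,y)|\lesssim\psi(x)(1+|x|)^{p+r+1}(1+|y|)^p.$$

Since $Z(g^\circ)=0$, a shear with unit Jacobian gives

$$\int F\,dP_0=\sum_ac_a\int W(x,Z_1+a\delta Z_2)\,dx=\int\sum_ac_aW(x-a\delta Z_2v,\,Z_1)\,dx.$$

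Expand the last integrand in $a$. The terms of degree at most $r$ vanish by (S.1). Write the remainder in integral form and undo the shear. The result is at most

$$C\delta^{r+1}\sup_{|t|\le a_*}\int|Z_2|^{r+1}\,\big|(\partial_v^{r+1}W)(x,Z_1+t\delta Z_2)\big|\,dx\lesssim\delta^{r+1}.$$

This proves (S.11).

The set $\mathcal K=\{\mu\ge0:\|\mu\|_p\le\kappa\}$ is convex and weakly compact, and each $F$ is bounded and continuous. Suppose that no $\mu\in\mathcal K$ satisfies $\int F\,d(P_0+\mu)=0$ for all $f\in\mathcal F$. By compactness, finitely many of these equations already have no common solution in $\mathcal K$. Strict separation in finite dimensions then gives a single $f\in\mathcal F$ with

$$0<\inf_{\mu\in\mathcal K}\int F\,d(P_0+\mu)=\int F\,dP_0-\kappa b,\qquad b=\sup_x\frac{\max\{-F(x),0\}}{(1+|x|)^p}.$$

But (S.11), applied to $f/b'$ with $b'\downarrow b$, gives $\int F\,dP_0\le\kappa b$. This is a contradiction, so a solution $\mu\in\mathcal K$ exists. Its image under $D_\delta^{-1}$ has norm at most $\delta^{-p}\kappa$ and is the required measure. ∎

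The last lemma is a known fact about the Cayley–Bacharach condition (see Bastianelli *and others*, 2014). We include its short proof.

**Lemma 6** Suppose that a nonzero signed measure with finite support $A\subset\mathbb R^m$ annihilates all polynomials of degree at most $k$. Then $|A|\ge k+2$. If $|A|\le2k+1$, then $A$ lies on a line.

*Proof.* A product of $|A|-1$ affine functions isolates any one point of $A$, which proves the first claim.

For the second, use induction on $k$; the case $k=0$ is vacuous. Suppose that $A$ is not collinear, and let $\ell$ be a line containing as many of its points as possible. Multiply the measure by an affine function that vanishes on $\ell$ and at no other point of $A$. The new measure has at most $2k-1$ atoms and annihilates polynomials of degree at most $k-1$. Its atoms are therefore collinear and number at least $k+1$. By maximality, $\ell$ also contains at least $k+1$ points. Thus $|A|\ge2k+2$, a contradiction. ∎

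## S3. PROOFS OF MAIN THEOREMS

*Proof of Theorem 1.*

*Step 1: local coordinates for the curve.* Choose a smooth nonnegative partition of unity $\chi_1,\dots,\chi_d$ on $[0,1]$. Require that $\chi_j=1$ on the middle half of $[(j-1)/d,j/d]$, that $|\chi_j'|\le Cd$, and that at most two of the $\chi_j$ are nonzero at any point. Put

$$\phi=(\phi_1,\phi_2)^T,\qquad \Gamma_j=\int\chi_j\phi\phi^T,$$

so that $\sum_j\Gamma_j=I$.

By analyticity and compactness, there are $k$ and $c>0$ such that $\max_{i\le k}|\alpha^T\phi^{(i)}(t)|\ge c$ for all $t$ and all unit vectors $\alpha$. Taylor expansion then gives $\int_J(\alpha^T\phi)^2\ge c'|J|^{2k+1}$ on all sufficiently short intervals $J$. Hence $\|\Gamma_j^{-1}\|\lesssim1$. Define

$$X(t)=\sum_j\chi_j(t)\,\phi(t)^T\Gamma_j^{-1}x_j. \tag{S.12}$$

Then $(\xi_1,\xi_2)^T=Z(x)$ and $\|X\|_{C^1}\lesssim|x|$. Any $N$ values of $X$ depend on at most $2N=s$ coordinates. Thus (c) holds whenever the law of $x$ is balanced.

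*Step 2: a Gaussian reference law.* Let $\Sigma_*$ be the covariance of

$$x_j=\Gamma_j\xi+\theta g_j^\circ,\qquad j=1,\dots,d,$$

where $\xi\sim N(0,\operatorname{diag}(\lambda_1,\lambda_2))$ is independent of $g^\circ$. For this $x$, the curve (S.12) equals $\phi^T\xi$ plus an independent remainder. The remainder is orthogonal to $\phi_1,\phi_2$ and has $C^1$ norm $\lesssim\theta|g^\circ|$.

Take $\theta$ to be a sufficiently small fixed power of $N$. The covariance then has the eigenstructure in (a), and the $p$th moment of $\|X\|_{C^1}$ is bounded independently of $N$.

The map $(\xi,g^\circ)\mapsto x$ is a bijection from $\mathbb R^2\times\ker Z$ to $(\mathbb R^2)^d$. Its inverse is given by $\xi=Z(x)$ and $g_j^\circ=(x_j-\Gamma_jZ(x))/\theta$. Therefore $\|\Sigma_*\|+\|\Sigma_*^{-1}\|\lesssim1$.

*Step 3: a balanced law with the same covariance.* Let $\epsilon=N^{-C_1}$, with $C_1$ to be fixed below. Let $\mathcal P$ be the convex set of symmetric balanced probability measures $P$ such that $Z$ has a density and $\|P-\mathcal N_{\Sigma_*}\|_p\le\epsilon$.

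Use the Frobenius norm on symmetric matrices. Differentiating the Gaussian density in its covariance shows that there is a radius $\rho$, with $1/\rho\lesssim1$, for which $\|\Sigma-\Sigma_*\|\le\rho$ implies

$$\Sigma_*/2\preceq\Sigma\preceq2\Sigma_*,\qquad \|\mathcal N_\Sigma-\mathcal N_{\Sigma_*}\|_p\le\epsilon/2.$$

For such a $\Sigma$, take $\mathcal N_\Sigma+\mu$ from Lemma 5. Balance is preserved by deleting the mass on $\{Z_2=0\}$, by multiplying $x$ by a scalar, and by adding a multiple of $v$ to $x$. Delete that mass, normalize, and replace $x$ by

$$\pm\{(1+\alpha V)x+\alpha V'v\}.$$

Here the sign is uniform, $V$ is uniform on $[0,1]$, and $V'$ is standard normal, all independent of each other and of $x$. The resulting law $P_\Sigma$ is symmetric and balanced, and under it $Z$ has a density. For sufficiently small $\alpha>0$,

$$\|P_\Sigma-\mathcal N_\Sigma\|_p\lesssim\delta^{r+1-p}.$$

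If $\delta\le N^{-C}$ with $C$ large, this norm is at most $\min(\epsilon,\rho)/2$. Then $P_\Sigma\in\mathcal P$, and its covariance is within $\rho/2$ of $\Sigma$.

The covariances of members of $\mathcal P$ form a convex set. If this set omitted $\Sigma_*$, some symmetric matrix $H$ of unit norm would satisfy

$$\operatorname{tr}\{H(\operatorname{cov}P-\Sigma_*)\}\le0\quad\text{for all }P\in\mathcal P.$$

For $P=P_{\Sigma_*+\rho H}$, however, the left side is at least $\rho/2$. Hence some $P\in\mathcal P$ has covariance exactly $\Sigma_*$.

Use this $P$ in (S.12). Since $\|X\|_{C^1}\lesssim|x|$, a large fixed $C_1$ gives (b). Since $\epsilon<1$, the law $P$ is not concentrated on a Lebesgue null set, so (C3) holds. The rest of (a) follows from Step 2 and the definition of $\mathcal P$, and (c) follows from Step 1. ∎

*Proof of Corollary 1.* Put $r=2K-2$, and increase $p$ if necessary so that $r<p<r+1$. Let $\nu$ and $\nu'$ assign mass $2^{-r}\binom{r+1}{a}$ to the even and to the odd $a\in\{0,\dots,r+1\}$, respectively. Each has $K$ atoms. Their moments agree up to order $r$, because a difference of order $r+1$ annihilates polynomials of degree at most $r$.

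Apply Theorem 1 with $\delta=N^{-C}$, enlarging $C$ so that the slopes have norm at most 2. The two models have the same predictor and the same distribution of data, while their sets of slopes are at Hausdorff distance $\delta$. The events that $\hat{\mathcal B}$ is at distance less than $\delta/2$ from each set are disjoint. One of them therefore has probability at most $1/2$. ∎

*Proof of Theorem 2.* We compare the regressions of powers of $Y$ on $X$, as do Chaganty and Liang (2013). The difficulty is that the first power that distinguishes the models need not be square integrable.

*Step 1: observable identities.* The data determine the covariance of $X$, so the two models have the same $\mathcal H$. Choose a basis $\gamma_1,\dots,\gamma_m$ for the span of all their slopes. Identify each slope with its coordinate vector, and put $z=(\langle\gamma_i,X\rangle)_{i\le m}$.

Let $f_T$ be the density of the times, and define

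$$V_j=(T_j,U_j),\qquad W_j=\big(\gamma_i(T_j)U_j/f_T(T_j)\big)_{i\le m}.$$

Each $W_j$ has $2K$ moments. Given $X$, $Y$ and the other readings, its mean is $z$. Replacing the factors of each monomial by entries of distinct $W_j$ therefore turns a polynomial $Q(z)$ of degree $k$ into a conditionally unbiased statistic $\hat Q$ that uses $k$ readings.

Since $N\ge4K$, the law of the data determines

$$E\{Y^jQ(z)g(V_1,\dots,V_{2K})\}$$

whenever $g$ is bounded and $j+\deg Q\le2K$.

Let $M_j(z)$ and $M_j'(z)$ be the polynomials $E(Y^j\mid X)$ in the two models, and put $D_j=M_j-M_j'$. The expectation of $(Y^j-M_j')Qg$ is zero in the second model, and hence also in the first. So, in the first model,

$$E\{D_j(z)Q(z)\mid V_1,\dots,V_{2K}\}=0,\qquad j+\deg Q\le2K. \tag{S.13}$$

Suppose that $j\le2K$ and $\deg D_j\le k\le2K$. Then

$$E\{|D_j(z)|\,|W_1|^k\}<\infty\quad\Longrightarrow\quad D_j\equiv0. \tag{S.14}$$

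Indeed, $|\hat D_j|\le C(1+\sum_{i\le k}|W_i|^k)$, so $D_j\hat D_j$ is integrable. Its expectation is zero by (S.13), and it equals $ED_j^2$ by conditioning on $X$. Now apply (C3).

By Hölder's inequality, the premise of (S.14) holds whenever $k\le K$. In particular, $D_j\equiv0$ for $j\le K$.

*Step 2: the first nonzero difference.* Let $c$ be the difference of the two mixing distributions on $(\beta,b,\sigma^2)$, and suppose that $c\ne0$. Let $J$ be the least index with $D_J\not\equiv0$, allowing $J=\infty$. Then $J\ge K+1$.

Write $m_i(b,\sigma^2)$ for the $i$th moment of $N(b,\sigma^2)$. We have

$$D_j(z)=\sum_i\binom ji\int m_i(b,\sigma^2)(\beta^Tz)^{j-i}\,dc.$$

Comparing homogeneous parts gives

$$\int m_i(b,\sigma^2)Q(\beta)\,dc=0\qquad(i+\deg Q<J). \tag{S.15}$$

Say that $Q$ *isolates* a slope if it is nonzero there and zero at all the other slopes of the two models. If a polynomial of degree at most $J-3$ isolates a slope, then $c$ has no atom with that slope. This follows from (S.15) with $i=0,1,2$, because each model has at most one group with a given slope.

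If $J\ge2K$, then (S.15) with $i=0$ and Lemma 6 show that the models have the same slopes. There are at most $K$ of them, and each is isolated in degree $K-1\le J-3$. This would give $c=0$. Hence $J\le2K-1$.

*Step 3: reduction to one variable.* By (S.14), the degree $k$ of $D_J$ is at least $K+1$. The $\beta$-marginal of $m_{J-k}\,c$ is nonzero, has at most $2K$ atoms, and annihilates polynomials of degree at most $K$ by (S.15). By Lemma 6, some line $\{\beta_0+a\gamma:a\in\mathbb R\}$ contains at least $K+2$ of the slopes.

At most $K-2$ slopes lie off this line. Each of them is isolated in degree at most $K-2\le J-3$, using one affine factor for the line and one for each other slope off it. Thus all atoms of $c$ have their slopes on the line.

With $\zeta=\gamma^Tz$, we obtain

$$\sum_jD_j(z)\frac{u^j}{j!}=e^{u\beta_0^Tz}\int\exp\{u(b+a\zeta)+\sigma^2u^2/2\}\,dc.$$

The first nonzero coefficient on the left equals that of the integral. So $D_J(z)=h(\zeta)$ for a univariate polynomial $h$ of degree $k$.

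*Step 4: gaining integrability.* Choose $i\in\{0,1\}$ so that $k+i$ is even. Since $J+i\le2K$, (S.13) gives

$$E\{h(\zeta)\zeta^i\mid V_1\}=0.$$

For one choice of sign, $\pm h(\zeta)\zeta^i\ge c_0|\zeta|^{k+i}-C$ with $c_0>0$. Therefore $E(|\zeta|^{k+i}\mid V_1)$ is bounded, and so is $E(|h(\zeta)|\mid V_1)$. It follows that

$$E\{|D_J(z)|\,|W_1|^k\}\le CE|W_1|^k<\infty.$$

By (S.14), $D_J\equiv0$, a contradiction. Hence $c=0$. ∎

*Proof of Corollary 2.* If $K\le q$, apply Theorem 2. If $K>q$, then $2q\le2K-2$. For every $N$, the two models in the proof of Corollary 1, with uniform times and normal measurement errors, satisfy (C1)–(C3) and have $2q$ moments. They have different slopes and the same distribution of data. ∎
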